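# Online Selection of a Top Fraction from Noisy Comparisons: The Exact Asymptotic Trade-off between Budget and Loss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Admissions, contests and review platforms often ask a crowd to pick the best K of N items through pairwise comparisons. Each comparison has a cost, and the work may be stopped at any moment. For a fixed error tolerance, Liang and de Alfaro gave an online algorithm with an O(N log N) bound on the expected number of comparisons.

We determine the optimal cost when K/N is bounded away from 0 and 1 and each answer is independently correct with a fixed probability q ∈ (1/2, 1). Guaranteeing expected selection loss ε, for 1/N ≤ ε < 1 − K/N, takes N·R(ε) + O(√(N/ε) + √N log⁷N) comparisons, where R is an explicit piecewise linear function. This gives the exact constant at every fixed tolerance, and the cost up to an additive o(N) whenever εN → ∞. For 1/N ≤ ε ≤ (ln N)⁻¹⁴, the excess over N·R(ε) is Θ(√(N/ε)).

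One online algorithm meets the upper bound at all tolerances in a single run. If q is unknown, it needs O(N^{2/3} log⁷N) further comparisons. The lower bound holds for all adaptive algorithms.

**CCS CONCEPTS**

• Information systems → Learning to rank; • Theory of computation → Sorting and searching.

**KEYWORDS**

Top-K selection, Noisy comparisons, Anytime algorithm, Sequential testing, Lower bound.

## 1 INTRODUCTION

In many selection tasks, a set share of a large pool is to be accepted, and the order of the accepted items is irrelevant. A requester who uses a crowd for such a task needs to know how much quality a given budget can buy. The requester also needs a usable answer if the budget is cut short.

Liang and de Alfaro [1] addressed the second need with BetaTopK. Their algorithm is *online*, in the sense that it can report a selection at any time. They measure a selection by its *selection loss*, the fraction of the attainable quality that it misses. Their main theorem bounds the expected number of comparisons by O(N log N), for fixed crowd accuracy, fixed K/N and a fixed tolerance on each elimination decision. That theorem does not bound the loss of the final or intermediate selections.

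The order of growth can be improved by standard means. Taking a pivot from a random sample and running a constant-size majority vote on each item gives any constant loss with O(N) comparisons. The remaining question is the constant, that is, the number of comparisons per item. Even the best kind of comparison is not obvious: comparing two unclassified items gives information on both, while comparing an item with a pivot gives information on one.

We show that comparisons with pivots are optimal up to lower-order terms, and we compute the constant. Let α = K/N be bounded away from 0 and 1, and let each answer be independently correct with a fixed probability q ∈ (1/2, 1). Our contributions are as follows.

- We present an online algorithm, WaldTopK, which is given neither a budget nor a tolerance. For every ε ∈ [1/N, 1 − α), its expected selection loss is at most ε after N·R(ε) + O(√(N/ε) + √N log⁷N) comparisons (Theorem 3.2). The function R is defined in Equation (3).
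- We remove the need to know q, at an additional cost of O(N^{2/3} log⁷N) comparisons (Theorem 3.3).
- We prove that every algorithm with expected loss at most ε on all inputs needs N·R(ε) + Ω(√(N/ε)) − O(√N log²N) comparisons in expectation on some input. This holds over the same range of ε, even for algorithms designed for the given ε and q (Theorem 4.1).

## 2 RELATED WORK

Feige et al. [2] showed that finding the K-th item with failure probability δ takes Θ(N log(min{K, N − K + 1}/δ)) noisy comparisons. Braverman, Mao and Weinberg [3] determined, up to constant factors, how many items a non-adaptive partition algorithm must misplace. They also proved tight-order bounds for exact adaptive partition. Cohen-Addad, Mallmann-Trenn and Mathieu [4] gave tight-order bounds for exact and approximate top-K selection. These are the closest results in our noise model, and they leave the constant factors undetermined.

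Sharp leading constants are known for noisy sorting [5], for the maximum [6], and for threshold functions of noisy bits [7]. Those results concern exact answers with vanishing failure probability. Their analogue for our problem would be a cost of (1 + o(1))·N ln(1/ε)/D as ε → 0, where D = (2q − 1) ln(q/(1 − q)). Our bounds imply this for ε ≥ 1/N. They also identify the term linear in N, which at a fixed tolerance is the whole leading term. To our knowledge, this term was not previously known.

For accuracies that depend on the pair, Heckel et al. [8] gave bounds for approximate ranking that are tight up to logarithmic factors, and Ren, Liu and Shroff [9] analyzed pivot-based elimination. Goldberger and Rudi [10] obtained the sharp constant for exact top-K identification in latent-utility models, for a fixed itemset as δ → 0. Zhang et al. [11] studied selection when exact labels can be inspected. In their setting, too, one balances the errors on the two sides of the cut, and a random imbalance causes a square-root loss.

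We use several existing ideas. Each item undergoes a sequential probability ratio test, whose optimality for a single decision is due to Wald and Wolfowitz [12]. Writing the cost of sequential sampling as a convex function of the posterior is familiar from information economics [13]. Bracketing the target rank by two pivots is due to Floyd and Rivest [14], and we find the pivots by a simple form of noisy binary search [15]. Our lower bound assigns each comparison to the item farther from the cut, in the spirit of the accounting used for noiseless selection [16].

## 3 ONLINE TOP-K SELECTION ALGORITHM

### 3.1 Definitions and Problem Settings

An instance consists of N items with distinct unknown qualities $r_i>0$. The best item has rank 1, and $T$ is the set of the K best items. A comparison of two items names the better one with probability $q\in(1/2,1)$, independently of all other comparisons. A pair may be compared repeatedly.

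As in [1], the selection loss of a set $U$ of K items is

$$Loss(U)=\frac{\sum_{i\in T}r_i-\sum_{i\in U}r_i}{\sum_{i\in T}r_i}.$$

Let $M(\epsilon)$ be the infimum of the worst-case expected number of comparisons, over all randomized adaptive algorithms with $\mathbb E\,Loss(U)\le\epsilon$ on every instance. Put $\alpha=K/N$. A uniformly random set has expected loss at most $1-\alpha$, so we consider only $\epsilon<1-\alpha$.

Throughout, $q$ and $\alpha_0>0$ are fixed, $\alpha\in[\alpha_0,1-\alpha_0]$, and N is sufficiently large. Implied constants, and the meaning of "sufficiently large", depend only on $q$ and $\alpha_0$. We write

$$\gamma=2q-1,\qquad \theta=\frac{1-q}{q},\qquad D=\gamma\ln\frac1\theta,\qquad L=\ln N .$$

A probability is *negligible* if it is at most $e^{-\Omega(L^2)}$. A union of polynomially many negligible events is negligible.

We use Hoeffding's inequality [17]. Suppose $t$ variables lie in intervals of length $\ell$ and are either independent or drawn without replacement from a finite list. Then their sum differs from its mean by more than $d$ with probability at most $2e^{-2d^2/(t\ell^2)}$.

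### 3.2 Algorithm foundations

We first consider a simpler problem. Items have independent labels $\sigma_i\in\{+1,-1\}$, with $\Pr(\sigma_i=+1)=\alpha$. A *probe* of item $i$ returns $\sigma_i$ with probability $q$, and $-\sigma_i$ otherwise. The *score* $s_i$ is the sum of the answers for $i$.

Under any adaptive probing rule, the likelihood of the transcript is proportional to $\prod_i\theta^{-\sigma_is_i/2}$. The labels are therefore independent given the transcript, and an item with score $s$ is positive with probability

$$\pi_s=\frac{\alpha}{\alpha+(1-\alpha)\theta^{s}} .$$

Define $\Psi:(0,1)\to\mathbb R$ by linear interpolation between the values

$$\Psi(\pi_s)=\frac{s(2\pi_s-1)}{\gamma},\qquad s\in\mathbb Z. \tag{1}$$

Thus $\Psi(\pi_{s_i})$ is the posterior mean of $\sigma_is_i/\gamma$. Each probe of $i$ raises $\sigma_is_i$ by $\gamma$ in expectation. If the expected total number of probes is finite, optional stopping gives, for the final score $s_i$,

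$$\mathbb E[\text{number of probes of } i]=\mathbb E\,\Psi(\pi_{s_i}). \tag{2}$$

Suppose we accept a fraction $\alpha$ of the items and miss a fraction $\epsilon$ of the positive ones. The average posterior is then $1-\epsilon$ among accepted items and $\alpha\epsilon/(1-\alpha)$ among rejected items. This leads to the definition

$$\boxed{\,R(\epsilon)=\alpha\,\Psi(1-\epsilon)+(1-\alpha)\,\Psi\!\left(\frac{\alpha\epsilon}{1-\alpha}\right)}\qquad 0<\epsilon\le1-\alpha. \tag{3}$$

**Lemma 3.1.** *The function $\Psi$ is convex, and its slope increases at $\pi_s$ by*

$$\kappa_s=\frac1{\pi_{s+1}-\pi_s}+\frac1{\pi_s-\pi_{s-1}}=\Theta(\theta^{-|s|}).$$

*Away from breakpoints, $|\Psi'(p)|=O\big(\frac1{p(1-p)}\big)$ and $-R'(\epsilon)=\Theta(1/\epsilon)$. Moreover, $R(1-\alpha)=0$ and $R(\epsilon)=\ln(1/\epsilon)/D+O(1)$.*

**Proof.** Let $d_\pm=|\pi_{s\pm1}-\pi_s|$. A probe preserves the expected posterior, so it moves the score from $s$ to $s\pm1$ with probability $d_\mp/(d_++d_-)$. The expected increase of $\Psi$ is therefore $\kappa_sd_+d_-/(d_++d_-)$, where $\kappa_s$ is the change of slope. This increase equals 1, which gives the formula for $\kappa_s$.

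We have $\pi_{s+1}-\pi_s=(1-\theta)\pi_{s+1}(1-\pi_s)$. Both this quantity and $\pi_s(1-\pi_s)$ are $\Theta(\theta^{|s|})$. The slopes next to $\pi_0$ are $O(1)$, so summing the $\kappa_s$ gives the bound on $\Psi'$.

For $\epsilon<1-\alpha$, put $\beta=\alpha\epsilon/(1-\alpha)$ and

$$S=\{s:\beta<\pi_s<1-\epsilon\}=\{s_-,\dots,s_+\}. \tag{4}$$

This set contains 0, and both $\theta^{s_+}$ and $\theta^{-s_-}$ are $\Theta(\epsilon)$. Hence $-R'(\epsilon)=\alpha\sum_{s\in S}\kappa_s=\Theta(1/\epsilon)$. The last two claims follow from $\Psi(\alpha)=0$ and $\Psi(\pi_s)=|s|/\gamma+O(1)$. ■

For integers $a,b\ge0$ with $a+b\ge1$, the *test* $(a,b)$ probes an item until its score equals $a$ (accept) or $-b$ (reject). The test $(0,1)$ accepts without probing, and $(1,0)$ rejects without probing.

Let $x$ be the probability that a positive item is rejected, $y$ the probability that a negative item is accepted, and $\tau$ the expected number of probes under the prior. The gambler's ruin formulas give

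$$x=\frac{\theta^b(1-\theta^a)}{1-\theta^{a+b}}\le\theta^b,\qquad y=\frac{\theta^a(1-\theta^b)}{1-\theta^{a+b}}\le\theta^a, \tag{5}$$

$$\tau=\frac{\alpha\,(a-(a+b)x)+(1-\alpha)\,(b-(a+b)y)}{\gamma}. \tag{6}$$

### 3.3 The WaldTopK Algorithm

WaldTopK runs a test on each item and widens the tests one at a time, keeping the two kinds of error in balance. It implements a probe by a comparison with a *reference* item, counting a win as +1 and a loss as −1.

The algorithm receives a precision $\eta\in[N^{-1/2},N^{-1/3}]$ and a value $\hat q$ with $|\hat q-q|\le\eta$. When $q$ is known, we take $\hat q=q$ and $\eta=N^{-1/2}$. A hat marks a quantity computed with $\hat q$ in place of $q$. The other parameters are:

- $h=\lceil L^2\rceil$: the maximum number of probes per item. A *reliable comparison* is the majority of $2h+1$ comparisons of one pair.
- $w=\eta L^3$: the intended distance of each pivot from the cut, as a fraction of N.
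- $\Delta=\eta NL^7$: an allowance for overhead.

**Schedule.** There are N *slots*, and slot $k$ has a test $(a_k,b_k)$. Initially the test is $(0,1)$ for $k\le K$ and $(1,0)$ for $k>K$. With $x_k,y_k,\tau_k$ given by (5) and (6), put

$$X=\frac\alpha N\sum_kx_k,\qquad Y=\frac{1-\alpha}N\sum_ky_k,\qquad Q=\sum_k\tau_k .$$

A *step* adds 1 to the smallest $a_k$ if $\hat Y\ge\hat X$, and to the smallest $b_k$ otherwise. Ties go to the lowest index. The schedule ends when $\max(\hat X,\hat Y)\le N^{-2}$.

The schedule does not depend on the crowd's answers. We write $J$ for its length, and a subscript $j$ on $X,Y,Q$ denotes the value after step $j$.

**Calibration.** The first probes of the schedule also serve to locate two pivots in a sorted sample. Let $f(z)$ be the fraction of all items that are better than $z$.

A *trial* of a sample item $z$ with target $\varphi$ uses $z$ as the reference for the next probes. After $t$ of these probes, let $\Sigma_t$ be the sum of their answers minus $t\hat\gamma(2\varphi-1)$. The trial ends with verdict "$f(z)$ is too large" if $\Sigma_t>2L\sqrt t$, and with verdict "$f(z)$ is too small" if $\Sigma_t<-2L\sqrt t$. Otherwise it ends without a verdict at $t=\lfloor N/L^2\rfloor$.

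Search($\varphi$) is binary search on the sample, directed by these verdicts. It returns the last item tried, as soon as a trial has no verdict or no candidate remains. Calibration computes $z^+=\text{Search}(\alpha-w)$ and then $z^-=\text{Search}(\alpha+w)$.

Calibration uses at most $2L$ trials, and hence at most $2N/L$ probes. Each of the first $\min(K,N-K)$ steps changes an untouched slot to the test $(1,1)$ and makes exactly one probe. Calibration therefore probes distinct items in a predetermined sequence of slots. These slots do not include the last $\lceil\sqrt N\rceil$, which hold the sample.

**Algorithm 1** WaldTopK

```
Place the items in the N slots uniformly at random; set all scores to 0.
Merge-sort the items in the last ⌈√N⌉ slots by reliable comparisons.
P ← empty list                                      // parked items
for j = 1 to J do
    Perform step j; let k be its slot and i the item in that slot.
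    while i ∉ P and −b_k < s_i < a_k do
        if i has received h probes then
            insert i into P by binary search with reliable comparisons
        else
            if calibration is in progress then z ← the item on trial
            else if s_i ≥ 0 then z ← z⁺ else z ← z⁻
            if z = i then z ← any other item
            compare i with z and update s_i
```

After each step, an unparked item is *accepted* if its score is $a_k$ and *rejected* if its score is $-b_k$. Retrieval reports a slightly earlier state, so that the reported step is a deterministic function of the number of comparisons made. If Algorithm 1 has already finished, retrieval is applied in the same way to any larger budget.

**Algorithm 2** Online retrieval after $m$ comparisons

```
j ← the largest index with Q̂_j ≤ m − Δ
if there is no such j, or step j is unfinished, then return any K items
Using the state at the end of step j, list the accepted items in random
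    order, then P from best to worst, then the rejected items.
return the first K items of this list
```

**Theorem 3.2.** *Suppose $q$ is known. There is a constant $C$ such that, for every instance, every $\epsilon\in[1/N,1-\alpha)$ and every*

$$m\ \ge\ N R(\epsilon)+C\sqrt{N/\epsilon}+2\sqrt N\ln^7N,$$

*the set retrieved after $m$ comparisons has expected selection loss at most $\epsilon$.*

**Proof.** We prove the statement for general $\hat q$ and $\eta$, with $2\Delta$ as the last term.

*Part 1: the schedule follows the curve R.* Put $e_j=\min(X_j,Y_j)/\alpha$. We claim that all thresholds are $O(L)$, so that $J=O(NL)$, and that $e_J=O(N^{-2})$. We also claim that after every step $j$, we have $0<e_j\le1-\alpha$ and

$$X_j,\,Y_j=\alpha e_j(1+O(\eta L)),\qquad \theta^{a_k},\,\theta^{b_k}=O(e_j)\ \text{ for all }k, \tag{7}$$

$$Q_j,\ \hat Q_j=NR(e_j)+O(\eta NL^2). \tag{8}$$

Consider the test of a uniformly random slot, applied to a label drawn from the prior. It accepts with probability $g=\alpha-X+Y$. Raising an $a_k$ shrinks the acceptance event of that slot, so it weakly raises $X$ and lowers $Y$. Raising a $b_k$ does the opposite. Either change moves $g$ by at most $1/N$. The same statements hold with hats. Since $\hat X_0=\hat Y_0$, the step rule keeps $|\hat g-\alpha|\le1/N$.

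Let $a=\min_ka_k$ and $b=\min_kb_k$. We always have $a_k\in\{a,a+1\}$ and $b_k\in\{b,b+1\}$. Conditioning on acceptance and on rejection gives

$$1-\frac Yg\in[\pi_a,\pi_{a+1}],\qquad \frac X{1-g}\in[\pi_{-b-1},\pi_{-b}], \tag{9}$$

and likewise with hats. Thus $\hat Y=\Theta(\hat\theta^a)$ and $\hat X=\Theta(\hat\theta^b)$. An $a_k$ is raised only while $\hat Y>N^{-2}$, and a $b_k$ only while $\hat X>N^{-2}$. Hence all thresholds are $O(L)$.

By (5), a step changes $\hat X$ by at most $\hat\theta^b/N$ and $\hat Y$ by at most $\hat\theta^a/N$. It therefore changes $\ln(\hat Y/\hat X)$ by $O(1/N)$. The change is nonpositive when this logarithm is nonnegative, and nonnegative otherwise. So $|\ln(\hat Y/\hat X)|=O(1/N)$ throughout.

Since thresholds are $O(L)$, replacing $\hat q$ by $q$ changes $x_k$, $y_k$, $\theta^{a_k}$ and $\theta^{b_k}$ by factors $1+O(\eta L)$, and changes $\tau_k$ by $O(\eta L^2)$. This proves (7) and $e_J=O(N^{-2})$. It also gives $g=\alpha+O(\eta L)$ and $\hat Q_j=Q_j+O(\eta NL^2)$.

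By (9), $Y\le(1-\alpha)g$ and $X\le\alpha(1-g)$. One of these two bounds is at most $\alpha(1-\alpha)$, so $e_j\le1-\alpha$.

Finally, $\Psi$ is affine on both intervals in (9). Equation (2) therefore gives

$$\frac{Q_j}{N}=g\,\Psi\!\left(1-\frac {Y_j}g\right)+(1-g)\,\Psi\!\left(\frac {X_j}{1-g}\right).$$

The ratios $Y_j/g$ and $X_j/(1-g)$ equal $e_j$ and $\alpha e_j/(1-\alpha)$ up to factors $1+O(\eta L)$. By Lemma 3.1, substituting these values changes each value of $\Psi$ by $O(\eta L)$. Both values of $\Psi$ are $O(L)$, so replacing the weight $g$ by $\alpha$ costs $O(\eta L^2)$. This proves (8).

*Part 2: an ideal run and a good event.* Fix the instance. For $0\le c\le N$, let $\sigma_i^c=+1$ if item $i$ has rank at most $c$, and $-1$ otherwise. Write $\sigma_i=\sigma_i^K$.

Give each item independent signs $\xi_{i,1},\xi_{i,2},\dots$, each equal to +1 with probability $q$. The $l$-th probe of $i$ returns the noiseless answer multiplied by $\xi_{i,l}$. Reliable comparisons use separate noise.

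The *ideal run* uses the same placement, schedule and signs. Its $l$-th probe of $i$ returns $\sigma_i\xi_{i,l}$, and it parks nothing. Each slot holds an item of $T$ with probability $\alpha$, so the ideal run makes $Q_j$ probes in expectation through step $j$.

Let $\mathcal E$ be the event that all of the following hold.

1. Every reliable comparison is correct.
2. Every interval of $\lceil L^2\sqrt N\rceil$ ranks contains a sample item.
3. For every $c$ and every block of $t$ consecutive steps among the first $2N/L$, the items in the corresponding slots satisfy
$$\Big|\sum_i\sigma_i^c-t\Big(\frac{2c}N-1\Big)\Big|\le\frac{L\sqrt t}2,\qquad \Big|\sum_i(\xi_{i,1}-\gamma)\sigma_i^c\Big|\le\frac{L\sqrt t}2 .$$
4. Every item has $\sum_{l\le h}\xi_{i,l}\ge\gamma h/2$.
5. For every $j$, the ideal run makes at most $Q_j+2hL\sqrt N$ probes through step $j$, counting at most $h$ per item.

The complement of $\mathcal E$ is negligible. For condition 2, the sample misses a given interval with probability at most $e^{-L^2}$. Conditions 1, 3 and 4 follow from Hoeffding's inequality and a union bound.

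For condition 5, apply Hoeffding's inequality twice. Given the placement, the truncated probe counts are independent and lie in $[0,h]$. The conditional mean of their sum is a constant plus a sum of K numbers from $[-h,h]$ drawn without replacement, and its expectation is at most $Q_j$.

Since $\gamma h/2$ exceeds every threshold by more than 2, on $\mathcal E$ the ideal run probes every item fewer than $h$ times.

*Part 3: calibration affects few items.* Assume $\mathcal E$. For a target $\varphi$, define $\varphi^\circ$ by $\gamma(2\varphi^\circ-1)=\hat\gamma(2\varphi-1)$, so that $\varphi^\circ=\varphi+O(\eta)$. Condition 3, with $c=Nf(z)$, shows that in every trial

$$|\Sigma_t-2\gamma t(f(z)-\varphi^\circ)|\le L\sqrt t .$$

Every verdict therefore gives the correct sign of $f(z)-\varphi^\circ$. A trial of length $t\ge2$ had no verdict at time $t-1$, so

$$|f(z)-\varphi^\circ|=O(L/\sqrt t). \tag{10}$$

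This bound is trivial for $t=1$.

A search returns either an item whose trial had full length, or a neighbor of $\varphi^\circ$ in the sample. By (10) or condition 2, respectively, the returned item has $f(z)=\varphi+O(\eta L^2)$. Hence $z^+\in T$ and $z^-\notin T$. Both pivots lie in the *band*, the fixed set of items whose rank is within $2wN$ of K.

Call an item *misled* if it receives a calibration probe whose noiseless answer differs from $\sigma_i$. Call it *irregular* if it is misled or lies in the band. By condition 3 and (10), a trial of length $t$ misleads at most

$$t|f(z)-\alpha|+L\sqrt t=O(wt+L\sqrt t)=O(wN/L^2+\sqrt N)$$

items. There are at most $2L$ trials, so on $\mathcal E$ there are $O(wN)$ irregular items.

On $\mathcal E$, a regular item receives the same answers as in the ideal run. A misled item outside the band differs only in its first answer, which shifts its walk by 2. By condition 4, only band items can be parked.

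We next bound the quality carried by irregular items. For $i\in T$, let $\omega_i=r_i/\sum_{i'\in T}r_{i'}$, and write $\omega(\cdot)$ for the total weight of a subset of $T$. An item of rank greater than $K/2$ has $\omega_i\le2/K$.

An item of rank at most $K/2$ is outside the band, and it can be misled only by a reference with $f(z)<\alpha/2$. By (10), on $\mathcal E$ there are $O(L^3)$ calibration probes with such references. Their expected number is therefore also $O(L^3)$. Given the past, each calibration probe falls on a specified item with probability at most $2/N$. So an item of rank at most $K/2$ is irregular with probability $O(L^3/N)$. Altogether,

$$\sum_i\Pr(i\text{ irregular})=O(wN),\qquad \sum_{i\in T}\omega_i\Pr(i\text{ irregular})=O(w). \tag{11}$$

*Part 4: the number of comparisons.* On $\mathcal E$, regular items receive at most $Q_j+2hL\sqrt N$ probes through step $j$. Irregular items receive $O(hwN)$ probes. Sorting the sample and inserting parked items take $O(hL(\sqrt N+wN))$ comparisons. By (8), the total is at most

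$$\hat Q_j+O(\eta NL^6)\le\hat Q_j+\Delta.$$

Thus, on $\mathcal E$, the step requested by Algorithm 2 has always been finished.

*Part 5: the loss at a fixed step.* Fix $j$ and write $e=e_j$. Let $A$ and $B$ be the accepted and rejected sets after step $j$, and let $U$ be the selection formed from this state. Put $F=|A\setminus T|$ and $G=|B\cap T|$. Stars denote the corresponding quantities in the ideal run.

We have $Loss(U)\le\omega(T\setminus U)$. Since $|A|-K\le F-G$, the random ordering omits each accepted item with probability at most $(F-G)_+/K$.

Suppose that $\mathcal E$ holds and a parked item of $T$ is omitted. Then $U$ contains only accepted items and parked items of $T$, so $|T\setminus U|=|U\setminus T|\le F$. The set $T\setminus U$ includes $G$ rejected items. Hence at most $F-G$ parked items of $T$ are omitted, each of weight at most $2/K$.

Averaging over the random ordering, the loss on $\mathcal E$ is therefore at most

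$$\omega(B\cap T)+\frac{3(F-G)_+}{K}. \tag{12}$$

Let $d$ be the smallest threshold after step $j$. Call item $i$ *unlucky* if some consecutive block of $\xi_{i,1},\dots,\xi_{i,h}$, possibly empty, has sum at most $1-d$. For $d\ge2$, a walk with these increments ever falls by $d-1$ with probability $\theta^{d-1}$. By a union bound and (7),

$$\Pr(i\text{ unlucky})\le h\theta^{d-1}=O(he).$$

The first inequality is trivial for $d\le1$.

On $\mathcal E$, an item that is wrongly accepted or rejected in either run is unlucky. To see this, we may assume $d\ge2$. A rejected item of $T$ must move from score −1 to a score at most $-d$ through negative scores. At those scores its reference is $z^-\notin T$, so its answers equal its signs $\xi_{i,l}$, as they also do in the ideal run. Symmetrically, an item outside $T$ is compared with $z^+\in T$ at all positive scores, where its answers are $-\xi_{i,l}$.

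Let $H$ be the set of items that are both irregular and unlucky. On $\mathcal E$,

$$\omega(B\cap T)\le\omega(B^*\cap T)+\omega(H\cap T),\qquad F-G\le F^*-G^*+|H| .$$

Whether $i$ is irregular does not depend on its own signs, since its first reference is chosen before any of them is read. So irregularity and unluckiness of $i$ are independent, and (11) gives

$$\mathbb E|H|=O(hweN),\qquad \mathbb E\,\omega(H\cap T)=O(hwe).$$

It remains to analyze the ideal run. Every item occupies a uniformly random slot. Hence

$$\mathbb E\,\omega(B^*\cap T)=\frac{X_j}\alpha=e(1+O(\eta L)),\qquad \mathbb E(F^*-G^*)=N(Y_j-X_j)=O(\eta LeN).$$

Let $\chi_k$ indicate that slot $k$ holds an item of $T$. Given the placement, the slots contribute independently to $F^*-G^*$. Slot $k$ has mean $y_k-\chi_k(x_k+y_k)$ and variance at most $x_k+y_k$. The $\chi_k$ have negative pairwise covariances. By the law of total variance, (5) and (7),

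$$\operatorname{Var}(F^*-G^*)\le\sum_k(x_k+y_k)+\sum_k(x_k+y_k)^2=O(eN).$$

Thus $\mathbb E(F^*-G^*)_+=O(\eta LeN+\sqrt{eN})$.

We substitute these estimates in (12), use Part 4, and bound the loss by 1 outside $\mathcal E$. If Algorithm 2 requests step $j$, the set it returns satisfies

$$\mathbb E\,Loss\ \le\ e_j\big(1+O(\eta L^5)\big)+O\big(\sqrt{e_j/N}\big)+N^{-3}. \tag{13}$$

*Part 6: conclusion.* Put $\zeta=C_1\big((\epsilon N)^{-1/2}+\eta L^5\big)$ and $\epsilon'=\epsilon/(1+\zeta)^2$, where $C_1$ is a constant. If $e_j\le\epsilon'$, then (13) is at most

$$\frac{\epsilon}{1+\zeta}\Big(1+O(\eta L^5)+O\big((\epsilon N)^{-1/2}\big)+(1+\zeta)N^{-2}\Big).$$

For $C_1$ large enough, this is at most $\epsilon$.

It remains to show that $e_j\le\epsilon'$ for the requested step $j$, which exists because $\hat Q_0=0$. If $j=J$, this follows from $e_J=O(N^{-2})$ and $\zeta=O(1)$.

If $j<J$, then $\hat Q_{j+1}>m-\Delta$. One step changes $\hat Q$ by $O(L)$, so (8) and the assumption on $m$ give

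$$NR(e_j)\ge NR(\epsilon)+C\sqrt{N/\epsilon}+\Delta/2 .$$

On the other hand, Lemma 3.1 gives

$$NR(\epsilon')\le NR(\epsilon)+O(\zeta N)=NR(\epsilon)+O\big(\sqrt{N/\epsilon}+\eta NL^5\big).$$

For $C$ large enough, $R(e_j)\ge R(\epsilon')$. Since $R$ is strictly decreasing, $e_j\le\epsilon'$. ■

### 3.4 WaldTopK with Unknown Crowd Accuracy

If $q$ is unknown, we first compare one fixed pair $\lceil N^{2/3}L^2\rceil$ times and let $\hat q$ be the frequency of the more common answer. We then run WaldTopK with $\eta=N^{-1/3}$, passing to Algorithm 2 the number of comparisons made after this estimate. If $\hat q\notin(1/2,1)$, we return an arbitrary set.

**Theorem 3.3.** *Without knowledge of $q$, this algorithm has the guarantee of Theorem 3.2 for all $\epsilon\in[1/N,1-\alpha)$ and all*

$$m\ \ge\ NR(\epsilon)+C\sqrt{N/\epsilon}+3N^{2/3}\ln^7N .$$

**Proof.** By Hoeffding's inequality, the frequency of the correct answer is within $N^{-1/3}$ of $q$, except with negligible probability. In that case the correct answer is the more common one, so $|\hat q-q|\le\eta$.

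Conditionally on any such $\hat q$, the preceding proof applies with $\Delta=N^{2/3}L^7$. The estimate uses fewer than $\Delta$ comparisons, and its failure probability is absorbed by the term $N^{-3}$ in (13). ■

## 4 EVALUATION

Our evaluation is analytical. We first compare WaldTopK with every algorithm that guarantees the same loss. We then state the optimal number of comparisons.

### 4.1 Loss Evaluation

The lower bound uses a random instance in which each comparison reveals information about only one label.

**Theorem 4.1.** *There are constants $c,C>0$ such that, for all $\epsilon\in[1/N,1-\alpha)$,*

$$M(\epsilon)\ \ge\ NR(\epsilon)+c\sqrt{N/\epsilon}-C\sqrt N\ln^2N .$$

*The same bound holds for algorithms that only guarantee $\mathbb E|T\setminus U|\le\epsilon K$ on every instance.*

**Proof.** The behavior of an algorithm depends on the qualities only through their order. Keeping the order fixed, let the qualities tend to 1 on $T$ and to 0 elsewhere. The loss then tends to $|T\setminus U|/K$. It therefore suffices to prove the second statement. We may assume that the expected number of comparisons is finite on every instance.

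*Part 1: every comparison is one probe.* Number the items $1,\dots,N$. Draw independent labels $\sigma_i\in\{+1,-1\}$ with $\Pr(\sigma_i=+1)=\alpha$. Order the items by the keys $\sigma_i\cdot i$, with larger keys being better.

If $i'<i$, then $i$ is better than $i'$ exactly when $\sigma_i=+1$. A comparison of these two items is thus a probe of $\sigma_i$, and Section 3.2 applies. We include the algorithm's random choices in its transcript. Given the final transcript, $U$ is determined, and the indicators $\chi_i=\mathbf 1[\sigma_i=+1]$ are independent with means $\pi_{s_i}$.

Let $W=\lceil L\sqrt N\rceil$ and $n=N-W$, and call the items $i>W$ *outer*. Let $F$ count the negative outer items in $U$, and let $G$ count the positive outer items outside $U$.

By Hoeffding's inequality, except with negligible probability, at most K outer items are positive and at most $N-K$ are negative. The positive outer items are the best in the order, and the negative outer items are the worst. In that case, an outer item belongs to $T$ exactly when it is positive, and so $\max(F,G)\le|T\setminus U|=|U\setminus T|$. Hence

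$$\mathbb E\max(F,G)\le\epsilon K+N^{-2}. \tag{14}$$

*Part 2: two supporting lines.* Take $\beta$, $S$ and $s_\pm$ from (4). Let $\ell_1$ be the affine function that agrees with $\Psi$ on $[\pi_{s_+},\pi_{s_++1}]$, an interval containing $1-\epsilon$. Let $\ell_0$ be the one that agrees with $\Psi$ on $[\pi_{s_--1},\pi_{s_-}]$, an interval containing $\beta$.

By Lemma 3.1, $\Psi\ge\max(\ell_0,\ell_1)$, and $\ell_1(p)-\ell_0(p)=\sum_{s\in S}\kappa_s(p-\pi_s)$. Define

$$u=\ell_0(0)-\ell_1(0)=\sum_{s\in S}\kappa_s\pi_s,\qquad v=\ell_1(1)-\ell_0(1)=\sum_{s\in S}\kappa_s(1-\pi_s).$$

We have $u+v=O(1/\epsilon)$, $u\ge\alpha\kappa_{s_+}$ and $v\ge(1-\alpha)\kappa_{s_-}$. So both $u$ and $v$ are $\Theta(1/\epsilon)$. With $\lambda=\alpha\ell_1(1)+(1-\alpha)\ell_0(0)$, expanding the affine functions gives

$$R(\epsilon)=\alpha\ell_1(1-\epsilon)+(1-\alpha)\ell_0(\beta)=\lambda-\alpha\epsilon(u+v). \tag{15}$$

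For $s\ge s_++2$, the value $\Psi(\pi_s)$ exceeds both lines by at least $\kappa_{s_++1}(\pi_{s_++2}-\pi_{s_++1})\ge1$. Symmetrically, it exceeds both by at least 1 for $s\le s_--2$. Let $Z$ be the number of outer items whose final score lies outside $[s_--1,s_++1]$. Then

$$\sum_{i>W}\Psi(\pi_{s_i})\ \ge\ Z+\sum_{i>W,\ i\in U}\ell_1(\pi_{s_i})+\sum_{i>W,\ i\notin U}\ell_0(\pi_{s_i}).$$

Since the lines are affine, replacing $\pi_{s_i}$ by $\chi_i$ on the right preserves the expectation. After this replacement, the two sums on the right add up to

$$\sum_{i>W}\big(\chi_i\ell_1(1)+(1-\chi_i)\ell_0(0)\big)-uF-vG .$$

By (2), the expected number of comparisons is therefore at least $n\lambda+\mathbb E[Z-uF-vG]$.

Now use $uF+vG\le(u+v)\max(F,G)-\min(u,v)|F-G|$, together with (14) and (15). The expected number of comparisons is at least

$$nR(\epsilon)-(u+v)(\alpha\epsilon W+N^{-2})+\mathbb E\big[Z+\min(u,v)|F-G|\big]. \tag{16}$$

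Since $R(\epsilon)=O(L)$, the first two terms together are at least $NR(\epsilon)-O(L^2\sqrt N)$.

*Part 3: the second-order term.* We show that the last term of (16) is $\Omega(\sqrt{N/\epsilon})$ conditionally on every transcript. If $Z\ge n/2$, this follows from $\epsilon\ge1/N$.

Otherwise, at least $n/2$ outer items have scores in $[s_--1,s_++1]$. Each of them has posterior variance $\pi_s(1-\pi_s)=\Omega(\epsilon)$. Put $\Lambda=\sum_{i>W}(\chi_i-\pi_{s_i})$. Given the transcript, $\Lambda$ is a sum of independent centered Bernoulli variables, with variance $V=\Omega(\epsilon N)$ and fourth moment at most $3V^2+V$. Hölder's inequality and $\epsilon N\ge1$ give

$$\mathbb E|\Lambda|\ \ge\ \frac{V^{3/2}}{(3V^2+V)^{1/2}}=\frac V{\sqrt{3V+1}}=\Omega(\sqrt{\epsilon N}).$$

We have $F-G=|\{i>W:i\in U\}|-\sum_{i>W}\chi_i=\mu-\Lambda$, where $\mu$ is determined by the transcript. Jensen's inequality gives $|\mu|\le\mathbb E|\mu-\Lambda|$, and hence $\mathbb E|\Lambda|\le2\,\mathbb E|F-G|$. Multiplying by $\min(u,v)=\Omega(1/\epsilon)$ proves the claim.

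The stated bound thus holds on average over the random instance, and so it holds for some instance. ■

### 4.2 Evaluation: Number of Comparisons

**Corollary 4.2.** *Uniformly for $\epsilon\in[1/N,1-\alpha)$,*

$$M(\epsilon)=NR(\epsilon)+O\big(\sqrt{N/\epsilon}+\sqrt N\ln^7N\big).$$

*Within this range, $M(\epsilon)=NR(\epsilon)+o(N)$ if and only if $\epsilon N\to\infty$. For $1/N\le\epsilon\le(\ln N)^{-14}$,*

$$M(\epsilon)=NR(\epsilon)+\Theta\big(\sqrt{N/\epsilon}\big).$$

**Proof.** Stop WaldTopK at the budget in Theorem 3.2, and compare with Theorem 4.1. We have $\sqrt{N/\epsilon}=o(N)$ exactly when $\epsilon N\to\infty$. For $\epsilon\le L^{-14}$, we have $\sqrt{N/\epsilon}\ge\sqrt NL^7$, which absorbs the remaining terms of both theorems. ■

The upper bound uses a fixed budget and an algorithm that does not know $\epsilon$. The lower bound allows random stopping and tuning to $\epsilon$ and $q$. By Theorem 3.3, these freedoms together save only $o(N)$ comparisons when $\epsilon N\to\infty$.

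For $K=N/2$, the graph of $R$ is the polygonal line through the points

$$\left(\frac{\theta^s}{1+\theta^s},\ \ \frac s{2q-1}\cdot\frac{1-\theta^s}{1+\theta^s}\right),\qquad s=0,1,2,\dots$$

Table 1 lists some values. They are limits as $N\to\infty$. The logarithmic factors in our overhead are large, so the table does not predict the performance of WaldTopK on small itemsets.

**Table 1: Optimal comparisons per item, $R(\epsilon)$, for $K=N/2$**

| Expected loss | q = 0.6 | q = 0.7 | q = 0.8 | q = 0.9 |
|---|---|---|---|---|
| ε = 0.1 | 21.9 | 5.43 | 2.38 | 1.00 |
| ε = 0.01 | 55.8 | 13.5 | 5.67 | 2.70 |

## 5 CONCLUSION

We studied the selection of a constant fraction of the items from independent comparisons of fixed accuracy. The optimal worst-case cost of expected selection loss $\epsilon$ is $NR(\epsilon)+o(N)$ whenever $\epsilon N\to\infty$. A single online algorithm attains this cost at all such tolerances, even without knowing the accuracy of the crowd. For $1/N\le\epsilon\le(\ln N)^{-14}$, we also determined the order of the next term of the optimal cost.

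Three questions remain open here. One is the second-order term at a fixed tolerance, including whether the $N^{2/3}$ overhead for unknown accuracy is necessary. Another is the corresponding curve for $K=o(N)$. The third is the exact trade-off when the accuracy of a comparison depends on the pair.
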